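# A short Cauchy-sequence proof of strong convergence for two inertial multistep projection algorithms in Hilbert space

Claude

*Autonomous unpublished manuscript*

**MSC:** 47H09, 47J25, 65K10, 90C25

**Keywords:** Hilbert space; Hybrid projection algorithm; Inertial multistep method; Shrinking projection algorithm; Split feasibility problem

**Abstract.** Ha, Reich, Tuyen and Thu proved that two inertial multistep algorithms, one of hybrid and one of shrinking type, converge strongly to the solution of a mixed split feasibility problem nearest to the starting point. They assume that a solution exists, that the inertial factors are bounded, and that the relaxation parameters lie in a compact subinterval of $(0,2)$. We give one short proof of both theorems under the same assumptions. Each cutting half-space contains all points of sufficiently small residual, and this makes the iterates a Cauchy sequence, even when the sets projected onto are not nested. The only result quoted is the projection theorem. Weak convergence, demiclosedness and the Kadec–Klee property are not used.

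## 1. Introduction

The *mixed split feasibility problem* (MSFP) of Reich, Tuyen, Ha and Ninh [1] has the following data, where $i=1,\dots,N$.

- **(A1)** Real Hilbert spaces $\mathbb H$, $\mathbb H_i$, $\mathcal H$, and nonempty closed convex sets $C\subset\mathbb H$, $Q_i\subset\mathbb H_i$.
- **(A2)** Bounded linear operators $\mathcal P_i:\mathbb H\to\mathbb H_i$ and $\mathcal L_i:\mathbb H_i\to\mathcal H$.
- **(A3)** A vector $y\in\mathcal H$.

One seeks a point of
$$\Omega=\Big\{x\in C:\ \mathcal P_ix\in Q_i\ \text{for all } i,\quad \sum_{i=1}^N\mathcal L_i\mathcal P_ix=y\Big\},$$
under the consistency assumption

- **(A4)** $\Omega\ne\emptyset$.

Ha, Reich, Tuyen and Thu [2] proposed two inertial multistep algorithms for this problem, which we recall in Section 3. Their main results [2, Theorems 3.1 and 3.2] give strong convergence to the projection of the starting point onto $\Omega$, for bounded inertial factors and relaxation parameters in a compact subinterval of $(0,2)$.

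Their first algorithm is a hybrid method: each step projects the starting point onto an intersection of two half-spaces. Such methods go back to Haugazeau [3] and were developed in [4–7]; an inertial version appears in [8]. The shortest analysis known to us is that of the abstract Haugazeau principle [5], as presented in [9, Proposition 2.1]; see also [10, Section 4.3] and the recent stochastic version [11]. It extracts a weak cluster point, identifies it by weak lower semicontinuity of the norm, and obtains strong convergence from the Kadec–Klee property. Each application must also verify that weak cluster points are solutions, usually by demiclosedness. The proof in [2] follows this pattern.

Their second algorithm is a shrinking method in the sense of [12], and retains every half-space generated so far. The sets are then nested, so the iterates form a Cauchy sequence. Su and Qin [13] and Bauschke, Chen and Wang [14] used nested sets to dispense with demiclosedness, and the Cauchy argument also appears in the proof of [2, Theorem 3.2]. The hybrid method discards its old half-spaces, which suggests the following question.

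**Question.** Can the Cauchy argument prove convergence of the hybrid algorithm as it stands?

We show that it can. Since the relaxation parameters are less than $2$, each cutting half-space contains not just $\Omega$, but every point whose residual is below some positive threshold. The residuals of the iterates tend to zero. Hence the iterates eventually satisfy any given cut, although the algorithm has discarded it, and this is all that the Cauchy argument needs.

The other ingredients are known. The product space in Section 2 follows Pierra [15]; see [16] for split problems. The step size is of Polyak type (cf. [17]), and cuts that contain a sublevel set are familiar from level methods [18]. Claim 2 below and the monotonicity argument in Claim 3 are the usual opening steps for hybrid methods [5, 9]. Our contribution is the use of the positive thresholds in Claim 4 in place of the whole weak convergence argument. We have not found this in the literature.

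Section 2 contains the one estimate we need, Section 3 proves both theorems, and Section 4 records some consequences.

## 2. Preliminaries

All inner products and norms are written $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $I$ is the identity. We use the projection theorem in the following form.

**Lemma 2.1** (see [19, Theorem 3.14]). *Let $S$ be a nonempty closed convex subset of a real Hilbert space. Every point $x$ has a unique nearest point $P_Sx$ in $S$, and*
$$\langle z-P_Sx,\ x-P_Sx\rangle\le0\qquad\forall z\in S.$$

Assume (A1)–(A4) from now on. The algorithms of [2] use the map
$$F(x)=(I-P_C)x+\sum_{i=1}^N\mathcal P_i^*(I-P_{Q_i})\mathcal P_ix+\sum_{i=1}^N\mathcal P_i^*\mathcal L_i^*\Big(\sum_{l=1}^N\mathcal L_l\mathcal P_lx-y\Big)$$
and the square of the *residual*
$$g(x)=\Big(\|(I-P_C)x\|^2+\sum_{i=1}^N\|(I-P_{Q_i})\mathcal P_ix\|^2+\Big\|\sum_{i=1}^N\mathcal L_i\mathcal P_ix-y\Big\|^2\Big)^{1/2}.$$

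In the Hilbert space $\mathbb H\times\mathbb H_1\times\dots\times\mathbb H_N\times\mathcal H$, put
$$Tx=\Big(x,\mathcal P_1x,\dots,\mathcal P_Nx,\sum_{i=1}^N\mathcal L_i\mathcal P_ix\Big),\qquad D=C\times Q_1\times\dots\times Q_N\times\{y\},$$
and $r(x)=Tx-P_DTx$. The projection onto $D$ acts coordinatewise, so
$$F(x)=T^*r(x),\qquad g(x)=\|r(x)\|=\operatorname{dist}(Tx,D).$$
In particular, $g$ is $\|T\|$-Lipschitz, and $\Omega=T^{-1}(D)=\{x:g(x)=0\}$ is closed and convex.

**Lemma 2.2.** *For all $b,z\in\mathbb H$,*
$$g(b)\big(g(b)-g(z)\big)\ \le\ \langle F(b),b-z\rangle\ \le\ \|T\|\,g(b)\,\|b-z\|.\tag{2.1}$$

**Proof.** The middle term equals $\langle r(b),T(b-z)\rangle$, so the upper bound follows from the Cauchy–Schwarz inequality. The same term also equals
$$\langle r(b),r(b)-r(z)\rangle+\langle r(b),P_DTb-P_DTz\rangle.$$
The first summand is at least $g(b)^2-g(b)g(z)$, and the second is nonnegative by Lemma 2.1. ∎

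## 3. Main results

Fix an integer $k\ge1$, starting points $a_{-k},\dots,a_0\in\mathbb H$, real inertial factors $\theta_n^1,\dots,\theta_n^k$ and relaxation parameters $\alpha_n$. At step $n\ge0$, both algorithms of [2] compute
$$b_n=a_n+\sum_{j=1}^k\theta_n^j(a_{n-k+j}-a_{n-k+j-1}),\qquad c_n=b_n-\lambda_nF(b_n),\tag{3.1}$$
where $\lambda_n=\alpha_n\,g(b_n)^2/\|F(b_n)\|^2$ if $F(b_n)\neq0$, and $\lambda_n=0$ otherwise. (In [2], $g(b_n)^2$ and $\|F(b_n)\|^2$ are called $A_n$ and $B_n$.) Define the closed convex sets
$$\begin{aligned}
U_n&=\{z\in\mathbb H:\|c_n-z\|\le\|b_n-z\|\},\\
V_n&=\{z\in\mathbb H:\langle z-a_n,a_0-a_n\rangle\le0\},\\
W_n&=U_0\cap\dots\cap U_n,\qquad W_{-1}=\mathbb H.
\end{aligned}$$

**Algorithm 1 (hybrid).** Set $a_{n+1}=P_{S_n}a_0$ with $S_n=U_n\cap V_n$.

**Algorithm 2 (shrinking).** Set $a_{n+1}=P_{S_n}a_0$ with $S_n=W_n$.

The following statement comprises Theorems 3.1 and 3.2 of [2].

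**Theorem 3.1.** *Assume (A1)–(A4). Let $\{\theta_n^j\}$ be bounded for each $j=1,\dots,k$, and let $\alpha_n\in[\underline\alpha,\overline\alpha]\subset(0,2)$ for all $n\ge0$. Then, for either algorithm, $\{a_n\}$ is well defined and converges strongly to $P_\Omega a_0$.*

**Proof.** The four claims below apply to both algorithms.

**Claim 1.** *Whenever $b_n$ is defined, there is an $\varepsilon_n>0$ such that, for all $z\in\mathbb H$,*
$$g(z)\le\varepsilon_n\quad\Longrightarrow\quad z\in U_n\quad\Longrightarrow\quad\alpha_n\,g(b_n)\le2\|T\|\,\|b_n-z\|.\tag{3.2}$$

If $g(b_n)=0$, then $F(b_n)=0$ and $U_n=\mathbb H$, so any $\varepsilon_n>0$ will do. Let $g(b_n)>0$. Taking $z\in\Omega$ in (2.1) shows that $F(b_n)\ne0$, so $\lambda_n>0$. Expanding the square gives
$$\|b_n-z\|^2-\|c_n-z\|^2=\lambda_n\big(2\langle F(b_n),b_n-z\rangle-\alpha_ng(b_n)^2\big).$$
Thus $z\in U_n$ if and only if $\langle F(b_n),b_n-z\rangle\ge\frac{\alpha_n}2g(b_n)^2$. The lower bound in (2.1) gives the first implication, with $\varepsilon_n=(1-\alpha_n/2)g(b_n)>0$. The upper bound gives the second.

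**Claim 2.** *The iterates are well defined, and for all $n\ge0$,*
$$\Omega\subset W_{n-1}\subset V_n,\qquad a_{n+1}\in U_n\cap V_n.$$

The inclusions hold for $n=0$, since $W_{-1}=V_0=\mathbb H$. Suppose they hold for $n$. As $\Omega\subset U_n$ by (3.2), both choices of $S_n$ satisfy
$$\Omega\subset W_n\subset S_n\subset U_n\cap V_n.$$
So $a_{n+1}$ exists and lies in $U_n\cap V_n$. By Lemma 2.1, $S_n\subset V_{n+1}$, which completes the induction.

**Claim 3.** *The numbers $d_n=\|a_n-a_0\|$, $n\geq 0$, are nondecreasing with limit $d\le\operatorname{dist}(a_0,\Omega)$, and $g(a_n)\to0$.*

Expanding $\|(z-a_n)-(a_0-a_n)\|^2$ shows that
$$\|z-a_n\|^2\le\|z-a_0\|^2-d_n^2\qquad\forall z\in V_n.\tag{3.3}$$
Taking $z\in\Omega$ gives $d_n\le\operatorname{dist}(a_0,\Omega)$, and taking $z=a_{n+1}$ gives
$$\|a_{n+1}-a_n\|^2\le d_{n+1}^2-d_n^2.\tag{3.4}$$
This proves the assertion about $d_n$ and shows that $a_{n+1}-a_n\to0$. The inertial factors are bounded, so (3.1) yields $a_{n+1}-b_n\to0$. Since $g$ is $\|T\|$-Lipschitz and $a_{n+1}\in U_n$, (3.2) gives
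$$g(a_{n+1})\le g(b_n)+\|T\|\,\|a_{n+1}-b_n\|\le\Big(1+\frac2{\alpha_n}\Big)\|T\|\,\|a_{n+1}-b_n\|.\tag{3.5}$$
The right-hand side tends to $0$ because $\alpha_n\ge\underline\alpha>0$.

**Claim 4.** *The sequence $\{a_n\}$ is Cauchy, and its limit is $P_\Omega a_0$.*

Given $m\ge n\ge0$, use Claim 3 to choose $l\ge0$ with $g(a_l)\le\min\{\varepsilon_0,\dots,\varepsilon_m\}$. By (3.2) and Claim 2, $a_l\in W_m\subset V_m\cap V_n$. Applying (3.3) twice with $z=a_l$, and using $d_l\le d$, we get
$$\|a_m-a_n\|\le\|a_l-a_m\|+\|a_l-a_n\|\le\sqrt{d^2-d_m^2}+\sqrt{d^2-d_n^2}.$$
Hence $\{a_n\}$ is Cauchy. Its limit $x$ satisfies $g(x)=0$ and $\|x-a_0\|=d\le\operatorname{dist}(a_0,\Omega)$. Therefore $x=P_\Omega a_0$. ∎

**Remark 3.1.** Claim 4 replaces four steps of the usual argument: weak compactness, feasibility of weak cluster points, weak lower semicontinuity of the norm, and the Kadec–Klee property. Its only extra input is the threshold $\varepsilon_n$, which comes from the same inequality that proves $\Omega\subset U_n$. Compared with [2], the proof also needs no bounds on $\{b_n\}$ or $\{c_n\}$, no limit of $b_n-c_n$, and no separate treatment of Algorithm 2.

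**Remark 3.2.** The hypothesis $\alpha_n<2$ is what makes $\varepsilon_n$ positive. We do not claim a new proof of the abstract principle of [5, 9], which allows cuts that contain $\Omega$ without any margin.

## 4. Corollaries

**Remark 4.1.** Setting $\mathcal L_i=0$ and $y=0$ gives the split feasibility problem with multiple output sets. Setting $\mathbb H=\prod_i\mathbb H_i$ and $C=\prod_iQ_i$, with $\mathcal P_i$ the coordinate maps, gives a problem that includes the split equality problem. Theorem 3.1 therefore contains Corollaries 4.1–4.4 of [2].

Claim 4 needs only some iterates of arbitrarily small residual. This allows weaker conditions on the parameters.

**Corollary 4.1.** *Assume (A1)–(A4). Let $\alpha_n\in(0,2)$ and $\theta_n^j\in\mathbb R$, put $\Theta_n=1+\sum_{j=1}^k|\theta_n^j|$, and suppose that*
$$\sum_{n=0}^\infty\Big(\frac{\alpha_n}{\Theta_n}\Big)^2=\infty.$$
*Then, for either algorithm, $\{a_n\}$ is well defined and converges strongly to $P_\Omega a_0$.*

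**Proof.** Claims 1 and 2, the assertion about $d_n$ in Claim 3, and inequalities (3.3)–(3.5) use only $\alpha_n\in(0,2)$. Put $s_n=\max_{n-k\le i\le n}\|a_{i+1}-a_i\|$. By (3.4), $\sum_n\|a_{n+1}-a_n\|^2<\infty$, so $\sum_ns_n^2<\infty$. By (3.1), $\|a_{n+1}-b_n\|\le\Theta_ns_n$. Since $1+2/\alpha_n\le4/\alpha_n$, (3.5) gives
$$\sum_{n=0}^\infty\Big(\frac{\alpha_n}{\Theta_n}\Big)^2g(a_{n+1})^2\le16\|T\|^2\sum_{n=0}^\infty s_n^2<\infty.$$
Thus $\liminf_ng(a_n)=0$. This suffices to choose $l$ in Claim 4 and, by continuity of $g$, to conclude there that $g(x)=0$. ∎

For example, one may take $\alpha_n=1$ and the unbounded factors $\theta_n^j=\sqrt n$.

## 5. Conclusions

Both convergence theorems of [2] follow, under their original hypotheses, from the projection theorem and the two-sided estimate (2.1). The lower bound shows that points of small residual satisfy a given cut. The upper bound, together with the vanishing steps, shows that the residuals of the iterates tend to zero. The hybrid algorithm therefore admits the elementary Cauchy argument usually reserved for methods with nested sets.
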